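# SMALL DENOMINATORS AT SMALL INTEREST RATES: THE LOSS OF THE BLACKWELL OPTIMAL POLICY IN A TWO-STATION QUEUEING NETWORK

Claude

*Autonomous unpublished manuscript*

The Blackwell optimality equations of a denumerable semi-Markov decision chain are solved by a Laurent series in the interest rate $s$. We ask whether this series is an expansion of the optimal discounted cost, that is, how much the Blackwell optimal policy loses when $s$ is small but positive. We study the single server network with two stations, non-idling policies and light-tailed service times. For holding costs of polynomial growth the loss vanishes to all orders, unless a linear cost coefficient lies in a set of Hausdorff dimension zero. For separable convex quadratic costs, under a nondegeneracy condition on the first two service time moments, the loss is governed by the rational approximations to an explicit slope $\alpha$. For almost every value of the coefficient it has the form $\exp(-s^{-e(s)})$. Here $e(s)\to1$ if $\alpha$ is rational, whereas $e(s)$ has lower limit $1/2$ and upper limit $1-1/\mu$ if $\alpha$ is irrational with irrationality exponent $\mu$. For irrational $\alpha$ and a residual set of coefficients, only the first two terms of the series are valid. The method rests on a closed equation for the difference of the two action values.

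## 1. Introduction

Blackwell [2] showed that a Markov decision chain with finitely many states and actions has a policy which is discount optimal for all small interest rates $s$. Miller and Veinott [20] found this policy by optimizing the terms of a Laurent series lexicographically, and Denardo [10] developed such expansions for semi-Markov decision chains. For finite models the quantitative question is how small $s$ has to be; see Allamigeon et al. [1] for recent bounds.

On a denumerable state space such a policy need not exist, cf. Maitra [18]. Dekker and Hordijk [8,9] therefore distinguish two notions. A policy is *Blackwell optimal* if it is at least as good as each competitor on an interval $0<s\le s_0$, which may depend on the competitor and on the initial state. It is *strongly Blackwell optimal* if one interval serves for all. In [9] they prove, under conditions stated in a weighted supremum norm, that the Blackwell optimality equations have a unique solution in a space of Laurent series. This solution is the discounted return of a Blackwell optimal policy. Their example is the single server network of Klimov [16] with a general holding cost. Later developments are surveyed by Hordijk and Yushkevich [13].

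The theory thus produces two objects, a convergent Laurent series and the optimal discounted cost. We call their difference $\Lambda(s)$ the *loss*. Strong Blackwell optimality means that $\Lambda(s)=0$ for small $s$, and it holds in some queues with threshold policies, e.g. in Kanavetas et al. [14]. Under recurrence conditions one has $\Lambda(s)\to0$, cf. Cavazos-Cadena and Lasserre [6] and [13]. On the negative side, Hordijk and Spieksma [12] showed that limits of discount optimal policies need not be Blackwell optimal. We know of no queueing model for which the size of a nonzero loss has been determined. For linear holding costs the optimal policies are priority rules, cf. Klimov [16], Harrison [11] and Tcha and Pliska [23], so the question concerns nonlinear costs.

We treat the network of [9] with two stations and holding cost rate $h(i)+\theta i_2$. For any $h$ of polynomial growth, and for $\theta$ outside a set of Hausdorff dimension zero, the Laurent series is an asymptotic expansion of the optimal cost. Our main results concern separable convex quadratic $h$, under a nondegeneracy condition on the service times. There the answer is arithmetic. The optimal switching curve approaches a straight line with an explicit slope $\alpha$. Discounting turns this line through an angle of order $s$, and the loss is determined by the first lattice point that is crossed. Apart from countably many $\theta$, the loss is positive for all small $s$. For irrational $\alpha$ and almost every $\theta$, its size determines the irrationality exponent of $\alpha$. For irrational $\alpha$ and a residual set of $\theta$, it escapes any prescribed rate of convergence. Hence the known statement $\Lambda(s)\to0$ cannot be improved, even for a two-class M/D/1 queue with quadratic costs.

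The method compares the two orders in which two services can be performed, as in the interchange arguments for linear costs, cf. Nain [21]. For nonlinear costs this gives a closed equation for the difference of the action values. The analogous device for two commuting elliptic operators is used by Caffarelli, De Silva and Savin [5]; see also Brezis and Evans [3]. The equation preserves order and contracts weighted $\ell^1$-norms, two properties whose connection is familiar from Crandall and Tartar [7]. The continued fraction arguments are classical in kind, cf. Bugeaud and Laurent [4].

Section 2 introduces the model and the equation. In section 3 we identify the Blackwell optimal policy and bound its loss for general costs. Section 4 locates the switching curve for quadratic costs, and section 5 contains the main theorems. Section 6 gives examples and states what remains open.

## 2. The model and the switching equation

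Jobs arrive at stations 1 and 2 in independent Poisson streams with rates $\lambda_1,\lambda_2$. Let $X(t)$ be the vector of the numbers of arrivals in $(0,t]$. A service at station $a$ takes a time $\sigma_a$, with mean $\beta_a$ and transform $\phi_a(s)=\mathbb Ee^{-s\sigma_a}$. The job then moves to station $k$ with probability $r_{ak}$, and otherwise it leaves. Arrivals, service times and routing are independent.

There is one server, services are not interrupted, and the server does not idle while jobs are present. The decision epochs $T_0=0,T_1,\dots$ are the service completions and the arrivals to an empty network. The state $S_k\in E=\mathbb N_0^2$ is the vector of queue lengths at $T_k$. A choice has to be made only on
$$E^\circ=\{i\in E: i_1\ge1,\ i_2\ge1\},$$
so a stationary policy is a map $f:E^\circ\to\{1,2\}$. We write $|x|=|x_1|+|x_2|$, and $e_1,e_2$ for the unit vectors. The letters $c,C$ denote positive constants which may change from line to line.

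**ASSUMPTION 1**

(a) $\lambda_a>0$, $\beta_a>0$ and $\mathbb Ee^{t\sigma_a}<\infty$ for some $t>0$, $a=1,2$.

(b) The matrix $R=(r_{ak})$ is transient, and $\rho=\lambda_1\nu_1+\lambda_2\nu_2<1$, where $\nu=(I-R)^{-1}\beta$.

(c) Costs accrue in continuous time at the rate $h_\theta(i)=h(i)+\theta i_2$, where $\theta\in\mathbb R$ and $|h(i)|\le C(1+|i|)^m$ for some $m\ge1$.

This assumption is in force throughout. Let $\zeta_a$ equal $e_k-e_a$ if the job moves to station $k$, and $-e_a$ if it leaves. A service at station $a$ changes the state by
$$\xi_a=X(\sigma_a)+\zeta_a .$$
This vector has an exponential moment, and $\nu\cdot\mathbb E\xi_a=-(1-\rho)\beta_a<0$. Hence there are $\gamma_0,c_0>0$ with
$$\mathbb Ee^{\gamma\,\nu\cdot\xi_a}\le1-c_0\gamma,\qquad 0<\gamma\le\gamma_0,\ a=1,2. \tag{2.1}$$
A drift inequality of this type also yields the bounding vector in [9], cf. Spieksma [22]. For $s\ge0$ put
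$$q_s^au(i)=\mathbb E\,e^{-s\sigma_a}u(i+\xi_a),\qquad c_s^a(i)=\mathbb E\int_0^{\sigma_a}e^{-st}h_\theta(i+X(t))\,dt .$$

For $s>0$ let $v_x^f(s)$ be the total discounted cost of $f$ from state $x$, and let $v_x(s)$ be the minimal cost. The discounted transition kernel is a contraction in the supremum norm with weight $(J+|i|)^m$, for $J$ large. Standard theory, cf. Lippman [17], therefore shows that $v(s)$ has polynomial growth, is attained by a stationary policy, and satisfies
$$v_i(s)=\min_{a:\,i_a\ge1}\{c_s^a(i)+q_s^av(s)(i)\},\qquad i\ne0 .$$
We define the *switching function* by
$$D_s=(c_s^1+q_s^1v(s))-(c_s^2+q_s^2v(s))\ \text{ on }E^\circ,\qquad D_s=0\ \text{ on }\mathbb Z^2\setminus E^\circ .$$
Serving station 1 is optimal when $D_s\le0$, and serving station 2 is optimal when $D_s\ge0$. We write $D_s^\theta$ when the dependence on $\theta$ matters.

On $E^\circ$ let $\Gamma_s=(c_s^1+q_s^1c_s^2)-(c_s^2+q_s^2c_s^1)$. This is the cost of the service order 1, 2 minus the cost of the order 2, 1. Using the same arrivals for both orders, we find
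$$\Gamma_s(i)=\sum_{a=1}^2(-1)^{a+1}\,\mathbb E\int_{\sigma_a}^{\sigma_1+\sigma_2}e^{-st}\big[h_\theta(i+X(t)+\zeta_a)-h_\theta(i+X(t))\big]dt. \tag{2.2}$$
Thus $|\Gamma_s(i)|\le C|i|^m$ and $|\Gamma_s(i)-\Gamma_0(i)|\le Cs|i|^m$. Put
$$\chi_1(s)=\frac{\phi_1(s)(1-\phi_2(s))}s,\qquad \chi_2(s)=\frac{\phi_2(s)(1-\phi_1(s))}s,$$
with $\chi_1(0)=\beta_2$ and $\chi_2(0)=\beta_1$. By (2.2), $\theta$ enters $\Gamma_s$ only through the additive term $\theta\omega(s)$, where
$$\omega(s)=r_{12}\chi_1(s)+(1-r_{22})\chi_2(s)>0 .$$
We write $\omega=\omega(0)$. Finally, for functions $u$ on $\mathbb Z^2$, let
$$\Phi_su=q_s^1\min(u,0)+q_s^2\max(u,0).$$

**LEMMA 2.1**

For $s>0$ the switching function satisfies
$$D_s=\Gamma_s+\Phi_sD_s\quad\text{on }E^\circ. \tag{2.3}$$

*Proof*

Write $v=v(s)$ and let $i\in E^\circ$. In the state $i+\xi_1$ action 2 is available, and there
$$v=c_s^2+q_s^2v+\min(D_s,0).$$
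This also holds if station 1 has become empty, since then $D_s=0$. Likewise $v=c_s^1+q_s^1v-\max(D_s,0)$ in the state $i+\xi_2$. Substitute both expressions in the definition of $D_s(i)$. The terms $q_s^1q_s^2v(i)$ and $q_s^2q_s^1v(i)$ cancel, because convolutions commute. □

For $p:\mathbb Z^2\to[0,1]$ define the positive linear operator
$$L_{s,p}u=q_s^1(pu)+q_s^2((1-p)u).$$
The functions $\min(t,0)$ and $\max(t,0)$ are nondecreasing and have sum $t$. So for any two functions $u,u'$ there is a $p$ with
$$\Phi_su-\Phi_su'=L_{s,p}(u-u'). \tag{2.4}$$
We can take $p=1$ on any set where $u,u'\le0$, and $p=0$ on any disjoint set where $u,u'\ge0$. For $u,W\ge0$, a shift of the summation variable gives
$$\sum_{j\in\mathbb Z^2}W(j)L_{s,p}u(j)\le\sum_{j\in\mathbb Z^2}u(j)\big\{p(j)\,\mathbb EW(j-\xi_1)+(1-p(j))\,\mathbb EW(j-\xi_2)\big\}. \tag{2.5}$$

**LEMMA 2.2**

Let $s\ge0$, and let $\mathcal V$ be the set of functions of polynomial growth which vanish outside $E^\circ$.

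(a) Let $u\in\mathcal V$ and $K,k\ge0$. If $0\le u(j)\le K|j|^k+L_{s,p}u(j)$ on $E^\circ$, then $u(i)\le CK|i|^{k+3}$, with $C$ independent of $s$, $p$ and $K$.

(b) Equation (2.3) has exactly one solution in $\mathcal V$.

(c) If $u,u'\in\mathcal V$ satisfy $u\le\Gamma_s+\Phi_su$ and $u'\ge\Gamma_s+\Phi_su'$ on $E^\circ$, then $u\le u'$.

*Proof*

For $0<\gamma\le\gamma_0$ let $\|u\|_\gamma=\sum_{j\in E^\circ}e^{-\gamma\nu\cdot j}|u(j)|$. If $u$ vanishes outside $E^\circ$, then (2.1) and (2.5) give
$$\|L_{s,p}u\|_\gamma\le(1-c_0\gamma)\|u\|_\gamma .$$

(a) It follows that
$$\|u\|_\gamma\le\frac K{c_0\gamma}\sum_{j\in E^\circ}|j|^ke^{-\gamma\nu\cdot j}\le CK\gamma^{-k-3}.$$
Take $\gamma=\gamma_0/|i|$. We have used only that all the norms $\|u\|_\gamma$ are finite.

(b) By (2.4), the map $u\mapsto1_{E^\circ}(\Gamma_s+\Phi_su)$ is a contraction in each of these norms. Its iterates from $0$ converge in all of them to the same limit, which is the only fixed point of finite norm. Part (a), applied to its absolute value, shows that it lies in $\mathcal V$.

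(c) By (2.4) we have $(u-u')^+\le L_{s,p}(u-u')^+$. Apply (a) with $K=0$. □

We define $D_0$ as the solution for $s=0$. Part (a) gives $|D_0(i)|\le C|i|^{m+3}$.

**LEMMA 2.3**

For $i\in E^\circ$ the following hold.

(a) $|D_s(i)-D_0(i)|\le Cs|i|^{m+6}$.

(b) $D_0^\theta(i)$ is continuous in $\theta$, and $D_0^{\theta'}(i)-D_0^\theta(i)\ge\omega(\theta'-\theta)$ for $\theta'>\theta$.

*Proof*

By (2.4), the difference $z=D_s-D_0$ satisfies, on $E^\circ$,
$$z=H+L_{s,p}z,\qquad H=\Gamma_s-\Gamma_0+(\Phi_s-\Phi_0)D_0. \tag{2.6}$$
Moreover
$$|(\Phi_s-\Phi_0)D_0(j)|\le s\sum_a\mathbb E\,\sigma_a|D_0(j+\xi_a)|. \tag{2.7}$$
Hence $|H(j)|\le Cs|j|^{m+3}$, and lemma 2.2(a) applied to $|z|$ gives (a).

For (b), the function $u=D_0^{\theta'}-D_0^\theta$ is nonnegative by lemma 2.2(c), and it satisfies $u=\omega(\theta'-\theta)+L_{0,p}u$ on $E^\circ$. This gives the inequality. Continuity follows from lemma 2.2(a). □

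## 3. The Blackwell optimal policy and its loss

By lemma 2.3(b), the function $\theta\mapsto D_0^\theta(i)$ has exactly one zero $\theta(i)$. The sign of $D_0^\theta(i)$ is that of $\theta-\theta(i)$, and
$$|D_0^\theta(i)|\ge\omega|\theta-\theta(i)|. \tag{3.1}$$

**DEFINITION 3.1**

The number $\theta(i)$ is the *index* of the state $i\in E^\circ$. We call $\theta$ *regular* if it is not the index of any state. For regular $\theta$, the policy $f_\theta$ serves station 1 if $\theta<\theta(i)$ and station 2 otherwise. Its *loss* from a fixed initial state $x$ is
$$\Lambda(s)=v_x^{f_\theta}(s)-v_x(s).$$

All but countably many $\theta$ are regular. Constants may depend on $x$, but the exceptional sets of $\theta$ below will not. Let
$$G_s^f(i)=s\,\mathbb E_x^f\sum_{k\ge0}e^{-sT_k}1\{S_k=i\}.$$
Iteration of the optimality equation gives
$$v_x^f(s)-v_x(s)=\frac1s\sum_iG_s^f(i)\,|D_s(i)|, \tag{3.2}$$
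where the sum is over the states $i\in E^\circ$ in which $f(i)$ is not optimal at rate $s$. The remainder in the iteration vanishes by the contraction property noted in section 2.

**LEMMA 3.2**

The following bounds hold uniformly in $f$ and $0<s\le1$.

(a) $G_s^f(i)\le Ce^{-c|i|}$ on $E^\circ$.

(b) For every $J\ge1$ there are $c,C$ such that $G_s^f(i)\ge ce^{-C|i|}$ for all $i\in E^\circ$ with $1/J\le i_1/i_2\le J$.

*Proof*

Let $V(j)=e^{\gamma_0\nu\cdot j}$ and start in $j\ne0$. By (2.1), the expected sum of $V(S_k)$ before the first visit to $0$ is at most $V(j)/(c_0\gamma_0)$. So the expected number of visits to $i$ in this period is at most $CV(j)/V(i)$, and its expected duration is at most $CV(j)$.

The time between two visits to $0$ includes an exponential idle period and has bounded mean. By Jensen's inequality, the expected discounted number of visits to $0$ therefore lies between $c/s$ and $C/s$. Decomposition at these visits proves (a).

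For (b), note that from $0$ the process can move to $e_1$, and from $e_1$ to any state of $E^\circ$ in one service. This gives a positive lower bound for each fixed $i$. Furthermore
$$\mathbb E[e^{-\sigma_a};\,\xi_a=k]>0,\qquad k\in E^\circ,\ a=1,2,$$
because $k-\zeta_a\ge0$. If $i_1\ge2$ and $1/J\le i_1/i_2\le J$, then $i-e_1$ is a sum of $\min(i_1-1,i_2)$ vectors from a finite subset of $E^\circ$ which depends only on $J$. The corresponding path from $0$ to $i$ has discounted probability at least $ce^{-C|i|}$, whatever actions are taken. □

**THEOREM 3.3**

Under assumption 1 the following hold.

(a) For regular $\theta$, the policy $f_\theta$ is the only Blackwell optimal stationary policy, and $\Lambda(s)\to0$ as $s\downarrow0$.

(b) For every $\theta$ outside a set of Hausdorff dimension zero there is an $\eta>0$ such that $\Lambda(s)\le\exp(-s^{-\eta})$ for all small $s$.

*Proof*

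For $f=f_\theta$ the sum in (3.2) runs over
$$\mathcal B(s)=\{i\in E^\circ:D_0(i)D_s(i)<0\}.$$
On this set both $|D_0(i)|$ and $|D_s(i)|$ are at most $|D_s(i)-D_0(i)|$. Lemmas 2.3(a) and 3.2(a), together with (3.1), give
$$\omega|\theta-\theta(i)|\le Cs|i|^{m+6}\ \text{ on }\mathcal B(s),\qquad \Lambda(s)\le C\exp\Big(-c\min_{i\in\mathcal B(s)}|i|\Big). \tag{3.3}$$
For regular $\theta$ the first inequality shows that the minimum tends to infinity. Hence $\Lambda(s)\to0$.

Suppose that $f$ differs from $f_\theta$ in a state $i$. Since $D_s(i)\to D_0(i)\ne0$, formula (3.2) and lemma 3.2(b) give $v_x^f(s)-v_x(s)\ge c/s$ for small $s$. So $f_\theta$ is strictly better than $f$ for small $s$, from every initial state. This proves (a).

For $k>2$, consider the $\theta$ for which $|\theta-\theta(i)|<|i|^{-k}$ for infinitely many $i$. They form a set of dimension at most $2/k$, since $\sum_i|i|^{-kt}<\infty$ for $t>2/k$. The intersection of these sets has dimension zero. For a regular $\theta$ outside it there are $k$ and $c$ with $|\theta-\theta(i)|\ge c|i|^{-k}$ for all $i$. Then $|i|\ge cs^{-1/(k+m+6)}$ on $\mathcal B(s)$, and (3.3) gives (b). □

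Suppose that $h_\theta$ is nonnegative and nondecreasing, as in [9]. By theorems 2.4 and 3.7 and section 4 of that paper, the Blackwell optimality equations have a unique solution. It is the discounted cost of a Blackwell optimal policy, and it is a Laurent series which converges for small $s>0$. For regular $\theta$ we therefore have
$$v_x(s)=\sum_{k=-1}^\infty V_x^{(k)}s^k-\Lambda(s), \tag{3.4}$$
where the series is that solution, written for costs. So the series is an asymptotic expansion of the optimal cost exactly when $\Lambda(s)=O(s^n)$ for all $n$. We use (3.4) only to interpret our results.

## 4. The switching curve for quadratic costs

**ASSUMPTION 2**

$h(i)=\frac12(Ai_1^2+i_2^2)+bi_1$, with $A>0$ and $b\in\mathbb R$.

Up to a factor and an additive constant, every separable quadratic cost with positive leading coefficients is such an $h_\theta$. Formula (2.2) now becomes
$$\Gamma_s(i)=\omega(s)\,[\,i_2-\alpha(s)i_1+\theta+g(s)\,], \tag{4.1}$$
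where
$$\alpha(s)=A\,\frac{(1-r_{11})\chi_1(s)+r_{21}\chi_2(s)}{r_{12}\chi_1(s)+(1-r_{22})\chi_2(s)}>0 .$$
The functions $\omega,\alpha,g$ are continuously differentiable on $[0,1]$ and do not depend on $\theta$. We write
$$\alpha=\alpha(0)=A\,\frac{(1-r_{11})\beta_2+r_{21}\beta_1}{r_{12}\beta_2+(1-r_{22})\beta_1},$$
and
$$\ell_s(j)=j_2-\alpha(s)j_1,\qquad \ell=\ell_0,\qquad y(j)=\ell(j)+\theta .$$
The second coordinate of $\mathbb E\xi_1$ is positive and $\nu\cdot\mathbb E\xi_1<0$, so its first coordinate is negative. The signs are reversed for $\mathbb E\xi_2$. Hence, uniformly in $0\le s\le1$,
$$\mathbb E\ell_s(\xi_1)\ge c,\qquad\mathbb E\ell_s(\xi_2)\le-c. \tag{4.2}$$

**LEMMA 4.1**

There are constants $K_0,M_0>0$ such that, for all $\theta\in\mathbb R$, $0\le s\le1$ and $j\in\mathbb Z^2$,
$$-K_0\big((M_0-\ell_s(j)-\theta)^+\big)^2\le D_s^\theta(j)\le K_0\big((M_0+\ell_s(j)+\theta)^+\big)^2 .$$
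In particular $|\ell(i)+\theta(i)|\le M_0$ for all $i\in E^\circ$.

*Proof*

Let $t=M_0+\ell_s(j)+\theta$ and $Y=\ell_s(\xi_2)$. Let $u'(j)=K_0(t^+)^2$ on $E^\circ$ and $u'=0$ elsewhere. As $u'\ge0$, we have on $E^\circ$
$$\Gamma_s+\Phi_su'-u'\le\omega(s)(t-M_0+g(s))+K_0\,\mathbb E((t+Y)^+)^2-K_0(t^+)^2 .$$
Distinguishing $t\le0$ from $t>0$, we bound the right-hand side by
$$t^+\big(\omega(s)+2K_0\mathbb EY\big)+\omega(s)(g(s)-M_0)+K_0\mathbb EY^2 .$$
By (4.2) this is nonpositive if first $K_0$ and then $M_0$ is chosen large. Lemma 2.2(c) gives the upper bound.

The lower bound follows from the same calculation with $t=M_0-\ell_s(j)-\theta$, with $Y=-\ell_s(\xi_1)$ and with $-g$ in place of $g$. Finally, $D_0^\theta(i)$ is strictly increasing in $\theta$, is nonpositive for $\ell(i)+\theta\le-M_0$, and is nonnegative for $\ell(i)+\theta\ge M_0$. This locates its zero. □

The next lemma says that, near the line $y=0$, the influence of a perturbation decays exponentially with distance.

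**LEMMA 4.2**

For every $M>0$ there are $\gamma,C>0$, independent of $\theta$ and $s\ge0$, with the following property. Let $Z\subset\mathbb Z^2$, and let $u,F\ge0$ be functions of polynomial growth on $\mathbb Z^2$. Suppose that for every $j\notin Z$:

(i) $u(j)\le F(j)+L_{s,p}u(j)$;

(ii) $p(j)=1$ if $y(j)<-M$, and $p(j)=0$ if $y(j)>M$.

Then, for every $i$ with $|y(i)|\le M$,
$$L_{s,p}u(i)\le C\sum_{j\in\mathbb Z^2}e^{-\gamma|j-i|}\big(F(j)+u(j)1_Z(j)\big).$$

*Proof*

Let $Y_a=\ell(\xi_a)$. By (4.2) we can choose $\gamma_1>0$ such that
$$\mathbb Ee^{-\gamma_1Y_1}<1,\qquad\mathbb Ee^{\gamma_1Y_2}<1,\qquad\mathbb Ee^{2\gamma_1|Y_a|}<\infty .$$
Put $w(t)=\min(1,e^{-\gamma_1(|t|-M)})$.

For $t\le-M$, the bound $w(t')\le e^{\gamma_1(t'+M)}$, valid for all $t'$, gives $\mathbb Ew(t-Y_1)\le w(t)\,\mathbb Ee^{-\gamma_1Y_1}$. For $|t|\le M$ we have $w(t)=1$ and
$$\mathbb Ew(t-Y_1)\le1-(1-e^{-\gamma_1})\,\mathbb P(|Y_1|>2M+1).$$
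The last probability is positive, since the numbers of arrivals are unbounded. The variable $Y_2$ is treated symmetrically. So there is a $\kappa_0<1$ with
$$\mathbb Ew(t-Y_1)\le\kappa_0w(t)\quad(t\le M),\qquad\mathbb Ew(t-Y_2)\le\kappa_0w(t)\quad(t\ge-M).$$

Let $W(j)=w(y(j))e^{-\gamma|j-i|}$. Since $w(t-Y_a)\le w(t)e^{\gamma_1|Y_a|}$, we have
$$\frac{\mathbb EW(j-\xi_a)}{W(j)}\le\frac{\mathbb Ew(y(j)-Y_a)}{w(y(j))}+\mathbb E\,e^{\gamma_1|Y_a|}\big(e^{\gamma|\xi_a|}-1\big).$$
The last term tends to zero with $\gamma$. By (ii), for small $\gamma$ there is therefore a $\kappa<1$ such that the expression in braces in (2.5) is at most $\kappa W(j)$ for $j\notin Z$. For $j\in Z$ it is at most $CW(j)$.

The sum $S=\sum_jW(j)L_{s,p}u(j)$ is finite. By (2.5) and (i),
$$S\le\kappa\sum_{j\notin Z}W(j)u(j)+C\sum_{j\in Z}W(j)u(j)\le\kappa\sum_jW(j)F(j)+\kappa S+C\sum_{j\in Z}W(j)u(j).$$
Solve for $S$, and use $W(i)=1$ and $w\le1$. □

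**THEOREM 4.3**

Under assumptions 1 and 2 there is a number $\theta^*$ such that
$$|\theta(i)-(\alpha i_1-i_2+\theta^*)|\le Ce^{-c\min(i_1,i_2)},\qquad i\in E^\circ. \tag{4.3}$$

*Proof*

Fix $i\in E^\circ$ and $k\in E$, and take $\theta=\theta(i)$. Define
$$u'(j)=D_0^{\theta-\ell(k)}(j+k),\qquad j\in\mathbb Z^2 .$$
By (4.1), $u'$ satisfies on $E^\circ$ the same equation as $D_0^\theta$. It also satisfies the bounds of lemma 4.1 for $D_0^\theta$. Hence lemma 4.2 applies to $u=|u'-D_0^\theta|$, with $M=M_0$, $F=0$ and $Z=\mathbb Z^2\setminus E^\circ$.

Lemma 4.1 gives $u(j)\le C(1+|j-i|)^2$, uniformly in $i$ and $k$. On $Z$ we have $|j-i|\ge\min(i_1,i_2)$. As $D_0^\theta(i)=0$, we obtain
$$|u'(i)|=u(i)\le L_{0,p}u(i)\le Ce^{-c\min(i_1,i_2)} .$$
Put $t(i)=\theta(i)+\ell(i)$. By (3.1), $|u'(i)|\ge\omega|t(i)-t(i+k)|$. So $t(n,n)$ is a Cauchy sequence, with limit $\theta^*$ say. Taking $i+k=(n,n)$ and letting $n\to\infty$ gives (4.3). □

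Without feedback, $\alpha=A\beta_2/\beta_1$ is the slope of the generalized $c\mu$ rule. That rule is known to be asymptotically optimal in heavy traffic, cf. Van Mieghem [24] and Mandelbaum and Stolyar [19]. Theorem 4.3 holds at every load $\rho<1$.

## 5. The loss and the rational approximations to the slope

Assumptions 1 and 2 are in force in this section. Put $\tau(s)=\omega(s)(\alpha-\alpha(s))$. By (4.1),
$$\Gamma_s(j)-\Gamma_0(j)=\tau(s)j_1+(\omega(s)-\omega)y(j)+\omega(s)g(s)-\omega g(0).$$
Together with (2.7) and lemma 4.1, this shows that the function $H$ of (2.6) satisfies
$$|H(j)-\tau(s)j_1|\le Cs(1+|y(j)|)^2,\qquad j\in E^\circ,\ 0\le s\le1. \tag{5.1}$$
To decide whether $\tau'(0)\ne0$, let
$$\delta_a=\frac{\mathbb E\sigma_a^2}{2\beta_a}-\beta_a ,$$
the mean residual service time minus the mean service time.

**ASSUMPTION 3**

$\delta_1\ne\delta_2$.

We have $\log[s\phi_a(s)/(1-\phi_a(s))]=-\log\beta_a+\delta_as+O(s^2)$. So $\chi_1/\chi_2$ has logarithmic derivative $\delta_1-\delta_2$ at zero. Now $\alpha(s)$ is a fractional linear function of $\chi_1/\chi_2$ with determinant $A\det(I-R)>0$. Let $\varepsilon\in\{-1,1\}$ be the sign of $\delta_2-\delta_1$. Then there are $\tau_0>0$ and $s_0\in(0,1]$ with
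$$\varepsilon\tau(s)\ge\tau_0s,\qquad0<s\le s_0. \tag{5.2}$$

**LEMMA 5.1**

Let $M_1,J>0$, and let $i\in E^\circ$ satisfy $|y(i)|\le M_1$.

(a) $|D_0(i)|\le C_1|\theta-\theta(i)|$, where $C_1$ depends only on $M_1$ and the model.

(b) Under assumption 3, if $0<s\le s_0$ and $si_1\le J$, then
$$\tau_0si_1-C_2s\le\varepsilon\,(D_s(i)-D_0(i))\le C_2si_1,$$
where $C_2$ depends only on $M_1$, $J$ and the model.

*Proof*

(a) By lemma 4.1, $|\theta-\theta(i)|\le M_0+M_1$. Apply lemma 4.2 to $u=|D_0^\theta-D_0^{\theta(i)}|$, with $M=2M_0+M_1$, $F=\omega|\theta-\theta(i)|$ and $Z=\emptyset$. This gives
$$|D_0^\theta(i)|=u(i)\le F+L_{0,p}u(i)\le C_1|\theta-\theta(i)| .$$

(b) Let $z=D_s-D_0$ and $Z=\{j:|j-i|>1/s\}$. Outside $Z$ we have
$$|\ell_s(j)-\ell(j)|\le Cs|j_1|\le C(J+1).$$
By lemma 4.1, the function $p$ in (2.6) can therefore be chosen to satisfy (ii) of lemma 4.2, with an $M\ge M_1$ that does not depend on $i$ or $s$. Lemma 4.1 also gives $|z(j)|\le C(1+|j-i|)^2$ for all $j$. Hence
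$$\sum_{j\in Z}e^{-\gamma|j-i|}|z(j)|\le Ce^{-\gamma/(2s)}\le Cs .$$

First apply lemma 4.2 with $u=|z|$ and $F=|H|1_{E^\circ}$. By (5.1), $F(j)\le Cs\,(i_1+(1+|j-i|)^2)$. It follows that $|z(i)|\le Csi_1$.

Next apply it with $u=(\varepsilon z)^-$ and $F=(\varepsilon H)^-1_{E^\circ}$. Since $\varepsilon\tau(s)j_1\ge0$ on $E^\circ$, we now have $F(j)\le Cs(1+|j-i|)^2$. So $L_{s,p}u(i)\le Cs$, and
$$\varepsilon z(i)\ge\varepsilon H(i)-L_{s,p}u(i)\ge\tau_0si_1-Cs. \qquad□$$

For regular $\theta$ we define the *small denominators* $d(i)$ and the *first crossing* $N(s)$ by
$$d(i)=\varepsilon(\theta(i)-\theta),\qquad N(s)=\min\{i_1: i\in E^\circ,\ 0<d(i)\le si_1\}.$$
Note that $\varepsilon D_0(i)<0$ exactly when $d(i)>0$. By lemma 4.1, the states with $|d(i)|\le3$ lie in the strip $|y(i)|\le M_0+3$. For these states (4.3) reads
$$d(i)=\varepsilon(\alpha i_1-i_2-\varphi)+O(e^{-ci_1}),\qquad\varphi=\theta-\theta^*. \tag{5.3}$$
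The same formula holds in any strip $|y(i)|\le M$.

The function $N$ is nonincreasing. The strip contains a bounded number of states for each $i_1$, and no $d(i)$ is zero, so $N(s)\to\infty$ as $s\downarrow0$. Moreover
$$N(s)\le3/s\quad\text{for small }s. \tag{5.4}$$
To see this, take $i_1=\lfloor3/s\rfloor$ and choose $i_2$ such that the main term in (5.3) lies in $[1,2)$.

**THEOREM 5.2**

Under assumptions 1, 2 and 3, for every regular $\theta$ there is a constant $K$ such that
$$e^{-KN(s/K)}\le\Lambda(s)\le e^{-N(Ks)/K}\quad\text{for all small }s.$$

*Proof*

Increasing $K$ weakens both inequalities, so we may prove them separately.

Let $i\in\mathcal B(s)$, and suppose first that $si_1\le1$. Since $D_0(i)$ and $D_s(i)$ have opposite signs, lemma 4.1 gives $|y(i)|\le M_0+Csi_1\le M_0+C$. By (3.3), $|i|$ tends to infinity as $s\downarrow0$, uniformly over such states, and hence so does $i_1$. Lemma 5.1(b) then yields
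$$0<\varepsilon(D_s(i)-D_0(i))\le C_2si_1 .$$
Because the sign changes, we must have $\varepsilon D_0(i)<0$ and $|D_0(i)|\le C_2si_1$. By (3.1), $0<d(i)\le C_2si_1/\omega$. Thus $i_1\ge N(Ks)$ if $K\ge C_2/\omega$.

If instead $si_1>1$, the same conclusion follows from (5.4) for $K\ge3$. Now (3.3) gives $\Lambda(s)\le Ce^{-cN(Ks)}$. Since $N(Ks)\to\infty$, the upper bound follows after enlarging $K$.

For the lower bound take $M_1=M_0+3$, with the corresponding $C_1$, and let $K=2C_1/\tau_0$. Let $i$ attain the minimum in $N(s/K)$. By (5.4), $si_1\le3K$ and $0<d(i)\le si_1/K\le3$. In particular $|y(i)|\le M_1$. Lemma 5.1 with $J=3K$ gives
$$\varepsilon D_s(i)\ge-C_1si_1/K+\tau_0si_1-C_2s=s\,(\tau_0i_1/2-C_2).$$
For small $s$ this is at least $s$, because $i_1\to\infty$. As $\varepsilon D_0(i)<0$, the state $i$ belongs to $\mathcal B(s)$. By (3.2) and lemma 3.2(b),
$$\Lambda(s)\ge G_s^{f_\theta}(i)\ge ce^{-Ci_1}=ce^{-CN(s/K)} .$$
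Enlarging $K$ completes the proof. □

We recall some facts on continued fractions, cf. Khinchin [15]. Let $P/Q$ run through the convergents of an irrational $\alpha$, and let $Q'$ be the denominator following $Q$. Then $P$ and $Q$ are coprime, $|\alpha-P/Q|<1/(QQ')$, and the denominators grow at least geometrically. The irrationality exponent of $\alpha$ is
$$\mu=1+\limsup\frac{\log Q'}{\log Q}\in[2,\infty].$$

We can now state the main theorem.

**THEOREM 5.3**

Under assumptions 1, 2 and 3 the following hold.

(a) For every regular $\theta$ we have $\Lambda(s)\ge e^{-C/s}$ for small $s$. In particular, no stationary policy is strongly Blackwell optimal.

(b) For regular $\theta$, the relation $\Lambda(s)=O(s^n)$ holds for all $n$ if and only if, for each $\eta>0$, only finitely many states satisfy $0<d(i)<e^{-\eta i_1}$.

(c) If $\alpha$ is rational, then for all but countably many $\theta$ we have $e^{-C/s}\le\Lambda(s)\le e^{-c/s}$ for small $s$.

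(d) If $\alpha$ is irrational, then for Lebesgue almost every $\theta$
$$\liminf_{s\downarrow0}\frac{\log\log(1/\Lambda(s))}{\log(1/s)}=\frac12,\qquad\limsup_{s\downarrow0}\frac{\log\log(1/\Lambda(s))}{\log(1/s)}=1-\frac1\mu .$$

(e) Let $\alpha$ be irrational, and let $\psi$ be any positive function with $\psi(s)\to0$ as $s\downarrow0$. Then $\limsup_{s\downarrow0}\Lambda(s)/\psi(s)=\infty$ for a residual set of regular $\theta$.

*Proof*

(a) Combine theorem 5.2 with (5.4). A strongly Blackwell optimal policy would equal $f_\theta$, by theorem 3.3(a), and would have zero loss for small $s$.

(b) By theorem 5.2, the loss vanishes to all orders if and only if $N(s)/\log(1/s)\to\infty$. Suppose that infinitely many states satisfy $0<d(i)<e^{-\eta i_1}$. Their first coordinates are unbounded, and $s=e^{-\eta i_1}$ gives $N(s)\le\eta^{-1}\log(1/s)$. Conversely, suppose that $N(s)\le C\log(1/s)$ along a sequence $s\downarrow0$. Then the minimizing states satisfy $i_1\to\infty$ and $0<d(i)\le i_1e^{-i_1/C}$.

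(c) Let $\alpha=P/Q$, and let $\theta$ be regular with $Q\varphi\notin\mathbb Z$. By (5.3), $\inf_i|d(i)|>0$. Hence $N(s)\ge c/s$, and theorem 5.2 applies.

(d) By theorem 5.2 we may replace $\log\log(1/\Lambda(s))$ by $\log N(s)$. We first bound $N$ from above, for every regular $\theta$.

Let $Q$ be a large denominator and $n\ge Q$ an integer. For $1\le k\le Q$ the number $(n+k)\alpha$ is within $1/Q$ of $n\alpha+kP/Q$. Modulo one, the latter numbers fill the coset $n\alpha+Q^{-1}\mathbb Z$. So there is a state $i$ with $n<i_1\le2n$ for which the main term in (5.3) lies in $[1/Q,4/Q]$. The error in (5.3) is less than $1/Q$, so $0<d(i)\le5/Q$. Therefore
$$N\Big(\frac5{Qn}\Big)\le2n. \tag{5.5}$$
Taking $n=Q$ shows that the lower limit is at most $1/2$.

Suppose that $\mu<\mu'<\infty$. For small $s$ put $n=\lceil(5/s)^{1-1/\mu'}\rceil$, and choose $Q$ with $Q\le n<Q'$. Since $Q'\le Q^{\mu'-1}$, we have $Qn\ge n^{\mu'/(\mu'-1)}\ge5/s$. So (5.5) gives $N(s)\le2n$, and the upper limit is at most $1-1/\mu$. For $\mu=\infty$ this bound follows from (5.4).

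We now bound $N$ from below. Fix $\eta\in(0,1)$. For each $i_1$, only a bounded number of indices lie in a given bounded interval, by lemma 4.1. The Borel–Cantelli lemma therefore shows that, for almost every $\theta$, there is a $c$ with
$$|d(i)|\ge c\,i_1^{-1-\eta},\qquad i\in E^\circ. \tag{5.6}$$
Hence $N(s)\ge(c/s)^{1/(2+\eta)}$. Letting $\eta\downarrow0$ along a sequence, we find that the lower limit is $1/2$.

The sum of $Q^{-\eta}$ over all denominators is finite. So, again by Borel–Cantelli, almost every $\theta$ satisfies
$$\operatorname{dist}(\varphi,Q^{-1}\mathbb Z)\ge3Q^{-1-\eta}\quad\text{for all large }Q .$$
We claim that, for large $Q$,
$$|d(i)|\ge Q^{-1-\eta}\quad\text{whenever }i_1\le Q'Q^{-\eta}.$$
For $i_1<\sqrt Q$ this follows from (5.6). For the other states we may assume $|d(i)|\le1$. Then $\alpha i_1-i_2$ is within $Q^{-1-\eta}$ of $Q^{-1}\mathbb Z$, and the error in (5.3) is at most $Ce^{-c\sqrt Q}\le Q^{-1-\eta}$. This proves the claim.

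For $s=1/(2QQ')$ the claim gives $N(s)>Q'Q^{-\eta}$. So the upper limit is at least
$$\limsup\frac{\log Q'-\eta\log Q}{\log(2QQ')}\ge1-\frac1\mu-\eta .$$
Let $\eta\downarrow0$ along a sequence.

(e) Choose $t_k\in(0,1/k)$ with $\psi(t_k)\le e^{-k^2}$, and put
$$\mathcal O_n=\bigcup_{i\in E^\circ:\ i_1\ge n}\{\theta:0<\varepsilon(\theta(i)-\theta)<t_{i_1}\}.$$
Since $\alpha$ is irrational, (4.3) shows that the indices of the states with $i_1\ge n$ are dense in $\mathbb R$. Hence $\mathcal O_n$ is open and dense, and the regular points of $\bigcap_n\mathcal O_n$ form a residual set.

For such a $\theta$ there are states with arbitrarily large $i_1$ and $0<d(i)<t_{i_1}$. Take $s=t_{i_1}$, and let $K$ be as in theorem 5.2. Once $i_1\ge K$ we have $N(s/K)\le i_1$. So for large $i_1$
$$\Lambda(s)/\psi(s)\ge e^{i_1^2-Ki_1},$$
which tends to infinity. □

When $b,\theta\ge0$, formula (3.4) translates the theorem into statements on the optimal cost. For almost every such $\theta$, the function $v_x(s)$ has a convergent asymptotic Laurent series, but it differs from the sum of this series for all small $s>0$. If $\alpha$ is irrational, apply (e) with $\psi(s)=1/\log(1/s)$. For a residual set of $\theta\ge0$, the difference
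$$v_x(s)-V_x^{(-1)}s^{-1}-V_x^{(0)}$$
then tends to zero, but is not $O(s^\eta)$ for any $\eta>0$.

## 6. Two-class queues

Consider a stable two-class queue without feedback, with constant service times $\beta_1\ne\beta_2$ and holding cost rate $\frac12(i_1^2+i_2^2)+\theta i_2$. Here $\delta_a=-\beta_a/2$, so assumption 3 holds, and $\alpha=\beta_2/\beta_1$. Theorem 5.3 gives the following for almost every $\theta$.

- If $\beta_1/\beta_2=3/2$, then $\log(1/\Lambda(s))$ is of exact order $1/s$.
- If $\beta_1/\beta_2=\sqrt2$, then $\Lambda(s)=\exp(-s^{-1/2+o(1)})$.
- If $\beta_1/\beta_2$ is a Liouville number, then $\Lambda(s)=\exp(-s^{-e(s)})$, where $e(s)$ has lower limit $1/2$ and upper limit $1$.

In the last two cases there is also a residual set of $\theta$ for which $\Lambda(s)$ is not $O(s^\eta)$ for any $\eta>0$.

The turning of the switching line is a semi-Markov effect, since $\delta_1=\delta_2=0$ for exponential service times. The next result shows that assumption 3 cannot be dropped from theorem 5.3.

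**THEOREM 6.1**

Let assumptions 1 and 2 hold, and let $\alpha$ be rational. Suppose that the two service times are both exponential, or have the same distribution. Then $f_\theta$ is strongly Blackwell optimal for all but countably many $\theta$.

*Proof*

In both cases $\chi_1/\chi_2$ is constant, so $\alpha(s)=\alpha$ and $\tau(s)=0$. By lemma 4.1, $\mathcal B(s)$ lies in the strip $|y(i)|\le M_0$ for $0<s\le1$. Apply lemma 4.2 to $u=|D_s-D_0|$, with $M=M_0$, $Z=\emptyset$ and $F=|H|1_{E^\circ}$. By (5.1), which does not use assumption 3, we obtain $|D_s(i)-D_0(i)|\le Cs$ throughout the strip.

Let $\alpha=P/Q$, and let $\theta$ be regular with $Q(\theta-\theta^*)\notin\mathbb Z$. Theorem 4.3 and (3.1) give $\inf_{i\in E^\circ}|D_0(i)|>0$. Hence $\mathcal B(s)$ is empty for small $s$, and by (3.2) the loss is then zero from every initial state. □

Two cases are not settled here. When $\delta_1=\delta_2$ and theorem 6.1 does not apply, we have the upper bounds of theorem 3.3 but no matching lower bound. With three or more stations the interchange in lemma 2.1 no longer gives an equation for a single function, and we do not know whether theorem 3.3(b) extends.

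## References

[1] X. Allamigeon, S. Gaubert, J. Grand-Clément and R. Katz, Sharper bounds on the thresholds for sensitive and Blackwell optimality, arXiv:2610.10295 (2026).

[2] D. Blackwell, Discrete dynamic programming, Ann. Math. Statist. 33 (1962) 719–726.

[3] H. Brezis and L.C. Evans, A variational inequality approach to the Bellman–Dirichlet equation for two elliptic operators, Arch. Rational Mech. Anal. 71 (1979) 1–13.

[4] Y. Bugeaud and M. Laurent, On exponents of homogeneous and inhomogeneous Diophantine approximation, Moscow Math. J. 5 (2005) 747–766.

[5] L. Caffarelli, D. De Silva and O. Savin, Two-phase anisotropic free boundary problems and applications to the Bellman equation in 2D, Arch. Rational Mech. Anal. 228 (2018) 477–493.

[6] R. Cavazos-Cadena and J.B. Lasserre, Strong 1-optimal stationary policies in denumerable Markov decision processes, Systems Control Lett. 11 (1988) 65–71.

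[7] M.G. Crandall and L. Tartar, Some relations between nonexpansive and order preserving mappings, Proc. Amer. Math. Soc. 78 (1980) 385–390.

[8] R. Dekker and A. Hordijk, Average, sensitive and Blackwell optimal policies in denumerable Markov decision chains with unbounded rewards, Math. Oper. Res. 13 (1988) 395–421.

[9] R. Dekker and A. Hordijk, Denumerable semi-Markov decision chains with small interest rates, Ann. Oper. Res. 28 (1991) 185–212.

[10] E.V. Denardo, Markov renewal programs with small interest rates, Ann. Math. Statist. 42 (1971) 477–496.

[11] J.M. Harrison, Dynamic scheduling of a multiclass queue: discount optimality, Oper. Res. 23 (1975) 270–282.

[12] A. Hordijk and F.M. Spieksma, Are limits of α-discounted optimal policies Blackwell optimal? A counterexample, Systems Control Lett. 13 (1989) 31–41.

[13] A. Hordijk and A.A. Yushkevich, Blackwell optimality, in: *Handbook of Markov Decision Processes*, eds. E.A. Feinberg and A. Shwartz (Kluwer, Boston, 2002).

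[14] O. Kanavetas, C.M.P. Koopmans and F.M. Spieksma, The value of temporary control for the M/M/1 queue, arXiv:2605.31573 (2026).

[15] A.Ya. Khinchin, *Continued Fractions* (University of Chicago Press, Chicago, 1964).

[16] G.P. Klimov, Time-sharing service systems I, Th. Prob. Appl. 19 (1974) 532–551.

[17] S.A. Lippman, On dynamic programming with unbounded rewards, Mgmt. Sci. 21 (1975) 1225–1233.

[18] A. Maitra, Dynamic programming for countable state systems, Sankhyā Ser. A 27 (1965) 241–248.

[19] A. Mandelbaum and A.L. Stolyar, Scheduling flexible servers with convex delay costs: heavy-traffic optimality of the generalized cμ-rule, Oper. Res. 52 (2004) 836–855.

[20] B.L. Miller and A.F. Veinott Jr., Discrete dynamic programming with a small interest rate, Ann. Math. Statist. 40 (1969) 366–370.

[21] P. Nain, Interchange arguments for classical scheduling problems in queues, Systems Control Lett. 12 (1989) 177–184.

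[22] F.M. Spieksma, The existence of sensitive optimal policies in two multi-dimensional queueing models, Ann. Oper. Res. 28 (1991) 273–296.

[23] D.-W. Tcha and S.R. Pliska, Optimal control of single-server queuing networks and multi-class M/G/1 queues with feedback, Oper. Res. 25 (1977) 248–258.

[24] J.A. Van Mieghem, Dynamic scheduling with convex delay costs: the generalized cμ rule, Ann. Appl. Prob. 5 (1995) 809–833.
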